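# A Short Proof of the Fujie–Kojima Theorem on the SDP Relaxation of Nonconvex Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a program with a linear objective function and finitely many quadratic inequalities. Under a Slater-type condition, Fujie and Kojima proved that the closure of its projected SDP (semidefinite programming) relaxation is the set defined by the convex nonnegative combinations of its constraints. They also proved that this set, the SDP and the Lagrangian dual then give the same bound. This paper derives both results from first principles, assuming that the SDP has a positive definite feasible matrix, as their condition guarantees. A nearest-point argument and a convexity inequality along a line segment take the place of the SDP duality theorem.

**Key words:** Semidefinite program, nonconvex quadratic program, convex-quadratic valid inequality, theorem of the alternative.

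## 1. Introduction

Let $\mathcal S^p$ be the space of real symmetric $p\times p$ matrices with the inner product $A\bullet B\equiv\mathrm{Tr}\,AB$. Let $\mathcal S^p_+$ and $\mathcal S^p_{++}$ be its positive semidefinite and positive definite cones. Coordinates in $R^{1+n}$ are numbered from $0$, and $e_0\equiv(1,0,\dots,0)^T$. The object of study is the QP (quadratic program)

$$\text{Minimize } c^Ty\ \text{ subject to } y\in F\equiv\{y\in H:\ y^TP_ky\le0\ (k=1,\dots,m)\},\tag{1}$$

where

$$H\equiv\{y\in R^{1+n}:y_0=1\},\qquad c\equiv\begin{pmatrix}\gamma\\ d\end{pmatrix},\qquad P_k\equiv\begin{pmatrix}\pi_k&q_k^T/2\\ q_k/2&Q_k\end{pmatrix},$$

and the $Q_k\in\mathcal S^n$ are arbitrary. Its SDP relaxation minimizes $C\bullet Y$ over $\widehat{\mathcal G}$, where

$$C\equiv\begin{pmatrix}\gamma&d^T/2\\ d/2&O\end{pmatrix},\qquad \widehat{\mathcal G}\equiv\{Y\in\mathcal S^{1+n}_+:\ Y_{00}=1,\ P_k\bullet Y\le0\ (k=1,\dots,m)\}.$$

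The first columns of the feasible matrices form the projected relaxation

$$\widehat F\equiv\{Ye_0:\ Y\in\widehat{\mathcal G}\}.$$

For $s\in R^m$, put

$$P(s)\equiv\sum_{k=1}^m s_kP_k,\qquad Q(s)\equiv\sum_{k=1}^m s_kQ_k,\qquad f_s(y)\equiv y^TP(s)y.$$

The Lagrangian function of (1) is $L(y,s)\equiv c^Ty+f_s(y)$. Shor's relaxation [8] maximizes $t_0$ over

$$T^d\equiv\{(t_0,s)\in R^{1+m}:\ s\ge0,\ C-t_0e_0e_0^T+P(s)\in\mathcal S^{1+n}_+\}.$$

Only one regularity assumption will appear.

CONDITION 1.1. $\widehat{\mathcal G}$ contains a positive definite matrix.

Condition 1.2 of Fujie and Kojima [3] asks for a positive definite matrix of $\widehat{\mathcal G}$ in the relative interior of the polyhedron $\{Y:Y_{00}=1,\ P_k\bullet Y\le0\ (k=1,\dots,m)\}$. It therefore implies Condition 1.1. The converse also holds, since a positive definite feasible matrix can be moved slightly toward that relative interior. Equality constraints written as pairs of inequalities are allowed.

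Under this condition, the paper [3] identifies the closure of $\widehat F$ with the solution set of all inequalities $f_s(y)\le0$ for which $s\ge0$ and $f_s$ is convex on $H$. Its proof quotes the strong duality theorem for SDPs, passes through Shor's relaxation and the Lagrangian dual, and recovers the sets from their optimal values for all $c$. Kojima and Tunçel [4], who study compact feasible regions, approach the equivalence through cones of matrices and their duals. In the generality of (1), that approach needs a further step to deal with a cone that is not closed (see Section 5). Wang and Kılınç-Karzan [10, 11] obtain an exact description from conic strong duality, but under a different hypothesis: some nonnegative combination of the quadratic parts must be positive definite. The device of fixing $y$ and dualizing only in the remaining matrix variable is used in [11] and in the projection method of Saxena, Bonami and Lee [7]. We use it too.

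The purpose of this note is to prove the two main theorems of [3] with no duality theory. The one tool is a classical alternative of Gordan–Stiemke type (see [1, 2]), which is proved below in two short paragraphs. What we have not found elsewhere is its use along a segment that ends at the first column of a positive definite feasible matrix. At such points the second case of the alternative is ruled out by a single line, inequality (4).

## 2. Main Theorems

Define

$$\widetilde T\equiv\{s\in R^m:\ s\ge0,\ Q(s)\in\mathcal S^n_+\},\qquad \widetilde F\equiv\{y\in H:\ f_s(y)\le0\ \text{ for every } s\in\widetilde T\}.$$

For $s\in\widetilde T$ the function $f_s$ is convex on $H$, so $\widetilde F$ is closed and convex. The next two statements are Theorems 2.1 and 2.2 of [3], with an added assertion about segments that the proof supplies. As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

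THEOREM 2.1.

(i) $\widehat F\subseteq\widetilde F$.

(ii) *Under Condition 1.1,* $\widetilde F=\mathrm{cl}\,\widehat F$. *More precisely, if* $\bar Y\in\widehat{\mathcal G}$ *is positive definite and* $\bar y=\bar Ye_0$, *then*

$$(1-\lambda)y+\lambda\bar y\in\widehat F\quad\text{for every } y\in\widetilde F \text{ and } 0<\lambda\le1.$$

THEOREM 2.2.

(i) *With no regularity assumption,*

$$\begin{aligned}\sup\{t_0:(t_0,s)\in T^d\}&=\sup_{s\ge0}\,\inf_{y\in H}L(y,s)=\sup_{s\in\widetilde T}\,\inf_{y\in H}L(y,s)\\ &\le\inf_{y\in H}\,\sup_{s\in\widetilde T}L(y,s)=\inf\{c^Ty:y\in\widetilde F\}\\ &\le\inf\{c^Ty:y\in\widehat F\}=\inf\{C\bullet Y:Y\in\widehat{\mathcal G}\}.\end{aligned}$$

(ii) *Under Condition 1.1, all these values are equal.*

Section 4 contains the proofs, which do not depend on Section 3.

## 3. Some Limits of Theorem 2.1

Two examples with $n=m=2$ show that neither the closure nor the regularity condition can be removed. In both,

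$$Q(s)=\begin{pmatrix}s_1&-s_2/2\\ -s_2/2&0\end{pmatrix},$$

so $\widetilde T=\{(s_1,0):s_1\ge0\}$, and $\widetilde F$ is defined by the first constraint alone. No $Q(s)$ is positive definite, so the hypothesis of [10, 11] fails.

First take the constraints $y_1^2-1\le0$ and $1-y_1y_2\le0$. They are relaxed to $Y_{11}\le1$ and $Y_{12}\ge1$. The matrix

$$\bar Y=\begin{pmatrix}1&0&0\\0&1/2&2\\0&2&9\end{pmatrix}$$

is positive definite and satisfies both strictly. The point $y=(1,1,0)^T$ belongs to $\widetilde F$. Suppose that it were the first column of some $Y\in\widehat{\mathcal G}$. For $v=(1,-1,0)^T$ we would have $v^TYv=Y_{11}-1\le0$. This forces $Yv=0$ and hence $Y_{12}=Y_{02}=0$, a contradiction. Thus $\widehat F\ne\widetilde F$ although Condition 1.1 holds.

Next take the constraints $y_1^2\le0$ and $y_2-y_1y_2\le0$. Every $Y\in\widehat{\mathcal G}$ has $Y_{11}=0$, so Condition 1.1 fails. It follows that $Y_{01}=Y_{12}=0$ and $Y_{02}\le0$. Consequently

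$$\widehat F=F=\{y\in H:y_1=0,\ y_2\le0\},\qquad \widetilde F=\{y\in H:y_1=0\}.$$

Here $\mathrm{cl}\,\widehat F\neq\widetilde F$, and the objective function $-y_2$ has infimum $0$ on $\widehat F$ but $-\infty$ on $\widetilde F$.

## 4. Proof of Theorems 2.1 and 2.2

Writing $A\in\mathcal S^p_+$ as a sum of matrices $vv^T$ shows that

$$A\bullet B\ge0\ \text{ if } B\in\mathcal S^p_+,\qquad A\bullet B>0\ \text{ if } A\ne O \text{ and } B\in\mathcal S^p_{++}.\tag{2}$$

We prepare two lemmas. The first is the usual Schur complement substitution, which also underlies Lemma 4.1 of [3]. The symbol $\mathrm{diag}(a,Z)$ denotes the block diagonal matrix with blocks $a\in R$ and $Z\in\mathcal S^n$.

LEMMA 4.1. *The matrices* $Y\in\mathcal S^{1+n}$ *with* $Y_{00}=1$ *and first column* $y\in H$ *are the matrices* $Y=yy^T+\mathrm{diag}(0,Z)$ *with* $Z\in\mathcal S^n$. *Such a* $Y$ *is positive semidefinite (or definite) exactly when* $Z$ *is, and*

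$$P(s)\bullet Y=f_s(y)+Q(s)\bullet Z\quad\text{for every } s\in R^m.\tag{3}$$

*Proof.* The first column of $Y$ is $y$ exactly when that of $Y-yy^T$ vanishes. This gives the representation, and (3) follows. For $v=(v_0,u)\in R^{1+n}$ we have $v^TYv=(y^Tv)^2+u^TZu$, and $v\mapsto(y^Tv,u)$ is a linear bijection because $y_0=1$. □

The second lemma is the classical alternative mentioned in Section 1. Its proof is the familiar nearest-point argument, as in [9, Section 16].

LEMMA 4.2. *For* $A_1,\dots,A_r\in\mathcal S^p$, *exactly one of the following holds.*

(a) *Some* $W\in\mathcal S^p_{++}$ *satisfies* $A_k\bullet W\le0$ $(k=1,\dots,r)$.

(b) *Some nonnegative combination of* $A_1,\dots,A_r$ *is positive semidefinite and nonzero.*

*Proof.* By (2), the two cases exclude each other. Let $\mathcal C$ be the cone of nonnegative combinations of the $A_k$. It is closed, by Carathéodory's argument. Indeed, if the matrices occurring in a combination are linearly dependent, we can add a multiple of the dependence to the coefficients until one of them first becomes zero. So $\mathcal C$ is a finite union of cones with linearly independent generators, and each of these is closed.

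Suppose that (b) fails. The set $\Delta\equiv\{S\in\mathcal S^p_+:\mathrm{Tr}\,S=1\}$ is compact and convex, so $\Delta-\mathcal C$ is a closed convex set, and it does not contain $O$. Let $W$ be its element of least norm. Since the norm does not decrease along any segment from $W$ into the set,

$$W\bullet D\ge W\bullet W>0\quad\text{for every } D\in\Delta-\mathcal C.$$

Taking $D=vv^T$ for unit vectors $v$ shows that $W$ is positive definite. Taking $D=W-A_k$ gives $A_k\bullet W\le0$. □

*Proof of Theorem 2.1.* (i) Let $Y=yy^T+\mathrm{diag}(0,Z)\in\widehat{\mathcal G}$ and $s\in\widetilde T$. By (2) and (3), $f_s(y)\le P(s)\bullet Y\le0$. Hence $y\in\widetilde F$.

(ii) Write $\bar Y=\bar y\bar y^T+\mathrm{diag}(0,\bar Z)$ with $\bar Z\in\mathcal S^n_{++}$. Fix $y\in\widetilde F$ and $0<\lambda\le1$, and put $z=(1-\lambda)y+\lambda\bar y$. Apply Lemma 4.2 to

$$A_k=\mathrm{diag}(z^TP_kz,\ Q_k)\qquad(k=1,\dots,m).$$

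In case (b), the matrix $\mathrm{diag}(f_s(z),Q(s))$ is positive semidefinite and nonzero for some $s\ge0$. Then $s\in\widetilde T$, so $f_s$ is convex on $H$ and $f_s(y)\le0$. Take the inner product with the positive definite matrix $\mathrm{diag}(1,\lambda\bar Z)$. By (2), convexity and (3),

$$0<f_s(z)+\lambda\,Q(s)\bullet\bar Z\le(1-\lambda)f_s(y)+\lambda\,P(s)\bullet\bar Y\le0,\tag{4}$$

which is impossible.

So case (a) holds. Scale $W$ to have $W_{00}=1$, and let $Z\in\mathcal S^n_{++}$ be its lower right block. Then $z^TP_kz+Q_k\bullet Z\le0$ for every $k$. By Lemma 4.1, $zz^T+\mathrm{diag}(0,Z)\in\widehat{\mathcal G}$, that is, $z\in\widehat F$.

Letting $\lambda\to0$ gives $\widetilde F\subseteq\mathrm{cl}\,\widehat F$. The reverse inclusion follows from (i), since $\widetilde F$ is closed. □

*Proof of Theorem 2.2.* Part (i) consists of the routine identifications made in [3, 5], which we verify for completeness. For $y\in H$,

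$$y^T\bigl(C-t_0e_0e_0^T+P(s)\bigr)y=L(y,s)-t_0.$$

The multiples of points of $H$ are dense in $R^{1+n}$. Hence, for $s\ge0$, we have $(t_0,s)\in T^d$ exactly when $t_0\le\inf_{y\in H}L(y,s)$. In that case $s\in\widetilde T$, because $Q(s)$ is the lower right block of the matrix above. This proves the first line.

The inequality $\sup\inf\le\inf\sup$ holds for every function. As $\widetilde T$ is a cone containing $0$, the value $\sup_{s\in\widetilde T}L(y,s)$ is $c^Ty$ on $\widetilde F$ and $+\infty$ on the rest of $H$. This proves the second line. The third follows from Theorem 2.1 (i) and $C\bullet Y=c^TYe_0$.

(ii) It suffices to show that every real $t_0<\inf\{C\bullet Y:Y\in\widehat{\mathcal G}\}$ is an objective value of Shor's relaxation. Apply Lemma 4.2 to $C-t_0e_0e_0^T,P_1,\dots,P_m$. In case (a), the matrix $Y=W/W_{00}$ would lie in $\widehat{\mathcal G}$ and satisfy $C\bullet Y\le t_0$. So (b) holds, and

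$$\sigma\,(C-t_0e_0e_0^T)+P(s)$$

is positive semidefinite and nonzero for some $\sigma\ge0$ and $s\ge0$. If $\sigma=0$, then (2) gives $P(s)\bullet\bar Y>0$ for a positive definite $\bar Y\in\widehat{\mathcal G}$, contrary to its feasibility. Thus $\sigma>0$ and $(t_0,s/\sigma)\in T^d$. □

## 5. Concluding Remarks

The shortest other route known to us is a computation with dual cones in the spirit of [4]. Put

$$\mathcal K\equiv\{Y\in\mathcal S^{1+n}:P_k\bullet Y\le0\ (k=1,\dots,m)\},\qquad \mathcal N\equiv\{\mathrm{diag}(0,Z):Z\in\mathcal S^n_+\}.$$

A point $y\in H$ lies in $\widehat F$ exactly when $yy^T\in\mathcal K-\mathcal N$. Farkas' lemma and the bipolar theorem [6] show that it lies in $\widetilde F$ exactly when $yy^T\in\mathrm{cl}(\mathcal K-\mathcal N)$. The first example of Section 3 shows that this closure cannot be omitted. One must therefore still correct a sequence of approximating matrices, which may be indefinite and have the wrong first column. Theorem 2.2 (ii) then needs a duality argument of its own.

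The proof in Section 4 uses only the two facts from which Farkas' lemma and the bipolar theorem are usually derived: finitely generated cones are closed, and nearest points exist. It produces an exactly feasible matrix at each point of the half-open segment, and the same lemma settles both theorems.
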